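\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\alph{enumi}}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cn}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dK}{d_{\operatorname{Kol}}}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
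\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Optimal rates for Gamma type moments]{Optimal Berry-Esseen rates and local limit scales for mod-Gaussian sequences with Gamma type moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60F05, 60E10, 33B15, 30E10, 60B20}

\begin{abstract}
We determine the best Berry-Esseen rate and the smallest scale in the local limit theorem that are valid for all mod-Gaussian convergent sequences of logarithms of random variables with moments of Gamma type. Let $t_n$ be the parameter of the convergence and $\Delta_n$ the Kolmogorov distance between the standardised variable and the normal law. If the convergence holds on a half-plane, as for the Laguerre and Jacobi log-determinants studied by Eichelsbacher and Knichel, then $\Delta_n=o(1/(\sqrt{t_n}\log t_n))$. No faster rate holds, even if the parameters and the limiting function are prescribed and only integer powers of the Gamma factors of the Laguerre ensemble are allowed. On a strip of finite width $W$ the worst case is $\Delta_n\sim \pi^{3/2}/(W\sqrt{2t_n}\log\log t_n)$. The corresponding thresholds for the local limit theorem are $1/\log t_n$ and $1/\log\log t_n$. We also prove that on a strip of finite width a moment generating function is a locally uniform limit of moment generating functions of Gamma type if and only if it has no zeros there.
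\end{abstract}

\maketitle

\section{Introduction}

\noindent
{\it Moments of Gamma type:}
Following Janson \cite{Janson}, we call a real random variable $X$, and its moment generating function, of {\it Gamma type} if
\begin{equation}\label{gammatype}
\E\, e^{zX}=C e^{bz}\,\frac{\prod_{j=1}^J\Gamma(a_jz+b_j)}{\prod_{k=1}^K\Gamma(a_k'z+b_k')}
\end{equation}
near $z=0$, with real constants. Equivalently, $e^X$ has moments of Gamma type. Selberg's integral shows that many random log-determinants are of this form, and integral geometry does the same for log-volumes of random simplices. It is in general a delicate question whether a given expression \eqref{gammatype} comes from a probability measure, see \cite{KSW}.
\medskip

\noindent
{\it Mod-Gaussian convergence:}
A sequence $(X_n)_n$ converges mod-Gaussian with parameters $t_n\to\infty$ if $e^{-t_nz^2/2}\,\E\, e^{zX_n}$ has a locally uniform limit $\psi$, see \cite{JKN,FMN} and Definition \ref{moddef}. We measure the quality of the resulting central limit theorem by the Kolmogorov distance
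\begin{equation}\label{Delta}
\Delta_n:=\dK\biggl(\frac{X_n-\E X_n}{\sqrt{\Var X_n}},\,N(0,1)\biggr).
\end{equation}
The exact centring removes a trivial term of order $|\psi'(0)|t_n^{-1/2}$. Convergence on a vertical strip implies $\Delta_n=o(t_n^{-1/2})$ by \cite[Chapter 4]{FMN}, and it implies nothing better (Remark \ref{discrete}). Faster rates and local limit theorems are obtained in \cite{FMN2,DMN} from an additional hypothesis, a {\it zone of control}, which has to be verified for each model.
\medskip

\noindent
{\it Random determinants:}
Dal Borgo, Hovhannisyan and Rouault \cite{DHR} carried out this programme for several matrix ensembles. Eichelsbacher and Knichel \cite{EK} proposed moments of Gamma type as the common setting, and treated Laguerre and Jacobi ensembles with varying dimensions, the tenfold way and random simplices. For the square $\beta$-Laguerre ensemble the convergence holds on the half-plane $\Re z>-\beta/2$ with $t_n=\frac2\beta\log n$. A zone of control then gives a Berry-Esseen bound of order $t_n^{-1/2}$, and a local limit theorem for $X_n$ on intervals of length $t_n^{1/2-\mu}$ for every $0<\mu<3/2$, see \cite[Section 6.1]{EK}. For single models more is known today. For the square uniform Gram ensemble $\Delta_n$ is of order $t_n^{-3/2}$; the upper bound is due to Heiny, Johnston and Prochno \cite{HJP} and the exact asymptotics to Zhao \cite{Zhao}. Both use a factorisation into independent Beta variables.
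\medskip

\noindent
{\it Zero-free regions:}
A moment generating function of Gamma type has no zeros in the strip where it is finite. Michelen and Sahasrabudhe \cite{MS} and Eremenko and Fryntov \cite{EF} showed, for entire moment generating functions subject to a growth condition, that a zero-free strip $|\Re z|<\delta$ implies a Kolmogorov bound of order $1/(\delta\sigma)$, where $\sigma^2$ is the variance. A version for discs is in \cite{DGTT}. For a fixed strip, none of these results goes below the order $t_n^{-1/2}$.
\medskip

\noindent
Our aim is to find out exactly how far the Berry-Esseen bounds and local limit theorems of \cite{EK} can be taken in the whole class of mod-Gaussian sequences of Gamma type. On a half-plane we prove, without any zone of control, that
$$
\Delta_n=o\biggl(\frac1{\sqrt{t_n}\,\log t_n}\biggr),
$$
and we construct examples showing that this cannot be improved (Theorem \ref{half}). The examples are products and quotients of the Gamma factors in \cite{EK}, and they can be given the same half-plane, parameters and limiting function as the square $\beta$-Laguerre ensemble. The local limit theorem can nevertheless fail for every $\mu>1/2$. On a strip of finite width $W$ we prove
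$$
\limsup_{n\to\infty}\ \sqrt{t_n}\,\log\log t_n\ \Delta_n\le\frac{\pi^{3/2}}{\sqrt2\,W},
$$
and we show that the constant is attained (Theorem \ref{strip}). In both cases we find all scales at which the local limit theorem is guaranteed (Corollary \ref{local}).

Along the way we show that on a strip of finite width the absence of zeros characterises the limits of moment generating functions of Gamma type (Theorem \ref{closure}). We also identify all limiting functions $\psi$ which occur in the class. For convergence on $i\R$ and unrestricted laws, the limiting functions were characterised in \cite{KNN}.

The paper is organised as follows. Section 2 introduces the classes of laws, and Section 3 the notions of convergence. The main theorems are stated in Section 4. Section 5 shows how to approximate zero-free laws by laws of Gamma type. Half-planes are treated in Section 6 and strips of finite width in Section 7. Some classical tools are collected in the Appendix.

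\section{Classes of models}

Throughout, $-\infty<c<0<d\le\infty$ and $\cS_{(c,d)}=\{z\in\cn: c<\Re z<d\}$. We write $z=s+i\xi$. The letter $C$ denotes positive constants which may change from line to line.

\subsection{Gamma type and zero-free laws}
Let $\cZ(c,d)$ be the set of moment generating functions of real random variables which are finite and have no zeros on $\cS_{(c,d)}$. For $\varphi\in\cZ(c,d)$ we use the branch of $\log\varphi$ which vanishes at $0$. Let $\cG(c,d)$ be the set of moment generating functions of Gamma type which are finite on $\cS_{(c,d)}$.

By \cite[Theorem 2.1]{Janson}, a moment generating function of Gamma type is finite exactly in the strip between the two poles of \eqref{gammatype} nearest to $0$, it is given there by \eqref{gammatype}, and it has no zeros there. Hence
$$
\cG(c,d)\subset\cZ(c,d).
$$
Since $1-z/u=\Gamma(2-z/u)/\Gamma(1-z/u)$, every rational moment generating function with only real zeros and poles is of Gamma type.

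\subsection{The Laguerre class}
For $\alpha>0$ let $\cL_\alpha\subset\cG(-\alpha,\infty)$ be the set of moment generating functions of the form
\begin{equation}\label{Lclass}
\varphi(z)=e^{bz}\prod_{k=1}^N\biggl(\frac{\Gamma(\alpha k+z)}{\Gamma(\alpha k)}\biggr)^{m_k},\qquad b\in\R,\quad N\in\N,\quad m_k\in\Z .
\end{equation}
Up to a linear term, $\log\varphi$ is an integer combination of the functions $L(p,l,\alpha;z)$ on which \cite{EK} is based. By \cite[Section 2]{EK}, the log-determinant of the $\beta$-Laguerre ensemble with $p$ variables and $n$ observations corresponds to $\alpha=\beta/2$ and $m_k=1_{\{n-p<k\le n\}}$. For the $\beta$-Jacobi ensemble $m_k$ is a difference of two such indicators. For the uniform Gram ensemble $\alpha=1/2$ and $m_k=1_{\{n-p<k\le n\}}-p\,1_{\{k=n\}}$.

\section{Mod-Gaussian convergence and rates of convergence}

\begin{definition}\label{moddef}
Let $\varphi_n(z)=\E\, e^{zX_n}$ be finite on $\cS_{(c,d)}$. The sequence $(X_n)_n$ {\it converges mod-Gaussian} on $\cS_{(c,d)}$ with parameters $t_n\to\infty$ and limiting function $\psi$ if
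$$
\psi_n(z):=e^{-t_nz^2/2}\varphi_n(z)\to\psi(z)
$$
locally uniformly on $\cS_{(c,d)}$. We call a function $\psi$ on $\cS_{(c,d)}$ {\it admissible} if it is analytic, has no zeros, is real on $(c,d)$ and satisfies $\psi(0)=1$.
\end{definition}

If $\varphi_n\in\cZ(c,d)$, then $\psi$ is admissible by Hurwitz's theorem, and $\log\psi_n\to\log\psi$ locally uniformly.

\begin{definition}
Let $\ell_n\in(0,1]$. The {\it local limit theorem holds down to the scale $\ell_n$} if
$$
P(X_n\in I_n)=(1+o(1))\,\frac{|I_n|\,e^{-x^2/2}}{\sqrt{2\pi t_n}}
$$
for all $x\in\R$ and all intervals $I_n$ of length $|I_n|\ge\ell_n$ with endpoints $(x+o(1))\sqrt{t_n}$.
\end{definition}

Under mod-Gaussian convergence $\E X_n=\psi_n'(0)$ and $\Var X_n-t_n=(\log\psi_n)''(0)$ are bounded. So for intervals of any length with endpoints $(x+o(1))\sqrt{t_n}$ we have
\begin{equation}\label{interval}
\biggl|P(X_n\in I_n)-(1+o(1))\frac{|I_n|\,e^{-x^2/2}}{\sqrt{2\pi t_n}}\biggr|\le2\Delta_n .
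\end{equation}

\begin{lemma}\label{smooth}
Let $(X_n)_n$ converge mod-Gaussian on $\cS_{(c,d)}$. Let $\xi_0,\delta>0$ and $\xi_0\le L_n=o(t_n)$. If $|\varphi_n(i\xi)|\le e^{-\delta t_n}$ for $\xi_0\le\xi\le L_n$ and all large $n$, then
$$
\Delta_n\le\frac{\pi+o(1)}{L_n\sqrt{2\pi t_n}} .
$$
\end{lemma}

\begin{proof}
Let $Z_n$ be Gaussian with the mean and variance of $X_n$. The functions $\varphi_n(z)/\E\, e^{zZ_n}$ are locally bounded uniformly in $n$, and they agree with $1$ to second order at $0$. So they equal $1+O(|\xi|^3)$ at $z=i\xi$, $|\xi|\le\xi_0$. Now apply \eqref{Esseen} with $L=L_n$. The range $|\xi|\le\xi_0$ contributes $O(t_n^{-3/2})$ to the integral, and the remaining range an exponentially small amount.
\end{proof}

\begin{remark}\label{discrete}
Let $h_n\to0$ arbitrarily slowly and let $P(X_n=x)$ be proportional to $e^{-x^2/(2t_n)}$ for $x\in h_n\Z$. By Poisson summation, $\varphi_n(z)$ is proportional to $\sum_{k\in\Z}e^{t_n(z+2\pi ik/h_n)^2/2}$. So $(X_n)_n$ converges mod-Gaussian on every strip with $\psi=1$, while $\Delta_n\ge(\frac12-o(1))h_n/\sqrt{2\pi t_n}$. Any gain over $o(t_n^{-1/2})$ must therefore come from further assumptions.
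\end{remark}

\section{Main Theorems}

\begin{theorem}[Rate of convergence on a half-plane]\label{half}
Let $\alpha>0$.
\begin{enumerate}
\item {\bf Upper bound:} If the $X_n$ are of Gamma type and converge mod-Gaussian on $\cS_{(-\alpha,\infty)}$ with parameters $t_n$, then
$$
\lim_{n\to\infty}\sqrt{t_n}\,\log t_n\ \Delta_n=0 .
$$
\item {\bf Lower bound:} Let $t_n\to\infty$, let $\psi$ be admissible on $\cS_{(-\alpha,\infty)}$ and let $0<\eps_n\to0$. There is a sequence $(X_n)_n$ with $\varphi_n\in\cL_\alpha$ which converges mod-Gaussian on $\cS_{(-\alpha,\infty)}$ with parameters $t_n$ and limiting function $\psi$, such that for all large $n$
$$
\Delta_n\ge\frac{\eps_n}{\sqrt{t_n}\,\log t_n}\qquad\text{and}\qquad P\biggl(|X_n|\le\frac{\eps_n}{\log t_n}\biggr)\le e^{-t_n}.
$$
\end{enumerate}
\end{theorem}

\begin{theorem}[Rate of convergence on a strip]\label{strip}
Let $d<\infty$.
\begin{enumerate}
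\item {\bf Upper bound:} Let $(X_n)_n$ converge mod-Gaussian on $\cS_{(c,d)}$ with parameters $t_n$. If the $X_n$ are of Gamma type, or more generally if $\varphi_n\in\cZ(c,d)$, then
$$
\limsup_{n\to\infty}\ \sqrt{t_n}\,\log\log t_n\ \Delta_n\le\frac{\pi^{3/2}}{\sqrt2\,(d-c)} .
$$
\item {\bf Lower bound:} Let $t_n\to\infty$ and let $\psi$ be admissible on $\cS_{(c,d)}$. There is a sequence $(X_n)_n$ with rational $\varphi_n\in\cG(c,d)$ which converges mod-Gaussian on $\cS_{(c,d)}$ with parameters $t_n$ and limiting function $\psi$, such that
$$
\lim_{n\to\infty}\sqrt{t_n}\,\log\log t_n\ \Delta_n=\frac{\pi^{3/2}}{\sqrt2\,(d-c)} .
$$
Moreover, with $h_n^*:=2\pi^2/((d-c)\log\log t_n)$ and some $\eps_n\to0$,
\begin{equation}\label{spike}
P\bigl(|X_n|<\eps_nh_n^*\bigr)\ge(1-o(1))\frac{h_n^*}{\sqrt{2\pi t_n}} .
\end{equation}
\end{enumerate}
\end{theorem}

In particular, the limiting functions of sequences of Gamma type are exactly the admissible ones. The theorems are proved in Sections 6 and 7.

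\begin{corollary}[Local limit theorem]\label{local}
Fix $t_n\to\infty$, an admissible function $\psi$ on $\cS_{(c,d)}$ and $\ell_n\in(0,1]$. The local limit theorem holds down to the scale $\ell_n$ for every sequence of Gamma type which converges mod-Gaussian on $\cS_{(c,d)}$ with these data if and only if
\begin{enumerate}
\item {\bf Case $d=\infty$:} $\liminf_{n\to\infty}\ell_n\log t_n>0$,
\item {\bf Case $d<\infty$:} $\lim_{n\to\infty}\ell_n\log\log t_n=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The conditions are sufficient by \eqref{interval} and the upper bounds. Conversely, suppose that the local limit theorem holds down to $\ell_n$. An interval $I_n\subset[-1,1]$ is the difference of two intervals of lengths $|I_n|+\ell_n$ and $\ell_n$, so
$$
\sqrt{2\pi t_n}\,P(X_n\in I_n)=|I_n|+o(|I_n|+\ell_n).
$$
For the sequence in Theorem \ref{strip} (b), this and \eqref{spike} give $h_n^*=o(\ell_n)$. For the sequence in Theorem \ref{half} (b) with $\eps_n\ge1/\log t_n$, it gives $\eps_n=o(\ell_n\log t_n)$. As $\eps_n$ may tend to zero arbitrarily slowly, $\ell_n\log t_n$ stays away from zero.
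\end{proof}

Summarising, the optimal statements for mod-Gaussian sequences are the following.
\medskip

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}\hline
laws & domain & $\sqrt{t_n}\,\Delta_n$ & local limit scale \\ \hline
Gamma type & strip of width $W$ & $\le(1+o(1))\,\pi^{3/2}/(\sqrt2\,W\log\log t_n)$ & $\gg1/\log\log t_n$ \\ \hline
Gamma type & half-plane & $o(1/\log t_n)$ & $1/\log t_n$ \\ \hline
$\cL_\alpha$ & $\Re z>-\alpha$ & $o(1/\log t_n)$ & $1/\log t_n$ \\ \hline
\end{tabular}
\end{center}
\medskip

\begin{remark}
In Theorem \ref{half} (b) take $\alpha=\beta/2$, $t_n=\frac2\beta\log n$, the limiting function of the square $\beta$-Laguerre ensemble, and $\eps_n\ge1/\log t_n$. Then $t_n^{\mu}P(X_n/\sqrt{t_n}\in t_n^{-\mu}B)\to0$ for every bounded Borel set $B$ and every $\mu>1/2$. So, of the range $0<\mu<3/2$ in the local limit theorem of \cite{EK}, exactly the part $\mu\le1/2$ extends (for intervals $B$) to all sequences in $\cL_{\beta/2}$ with the same mod-Gaussian convergence. This does not affect the results on particular ensembles: we do not claim that our examples come from a matrix model, and we do not bound $N$ or the $m_k$ in \eqref{Lclass}.
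\end{remark}

\section{The key approximation}

The results of this section allow us to construct examples without regard to Gamma functions, provided that we avoid zeros. The main point is to keep the approximating densities nonnegative. Note that locally uniform convergence of moment generating functions on $\cS_{(c,d)}$ implies weak convergence of the laws.

\begin{theorem}\label{closure}
Let $d<\infty$. A moment generating function $\varphi$ which is finite on $\cS_{(c,d)}$ is a locally uniform limit on $\cS_{(c,d)}$ of elements of $\cG(c,d)$ if and only if $\varphi\in\cZ(c,d)$. The approximating functions can be chosen rational.
\end{theorem}

\begin{proof}
Necessity follows from Hurwitz's theorem. Let $\varphi\in\cZ(c,d)$. Replacing $\varphi(z)$ by $\varphi(\theta z)$ with $\theta\uparrow1$, we may assume that $\varphi\in\cZ(c-3\kappa,d+3\kappa)$ for some $\kappa>0$. Let $\Sigma$ and $\Sigma'$ be the closures of $\cS_{(c-\kappa,d+\kappa)}$ and $\cS_{(c-2\kappa,d+2\kappa)}$.

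{\it Step 1: rational approximation.} Choose $M>\sup_{\Sigma'}\log|\varphi|$ and put
$$
p:=M-\log\varphi,\qquad p_j(z):=\biggl(\frac1{p(z)}+\frac{(z-c+2\kappa)(d+2\kappa-z)}{j}\biggr)^{-1}.
$$
On $\Sigma'$ the quadratic polynomial has real part at least $\xi^2$. Hence $p_j$ is analytic there, $\Re p_j>0$ and $|p_j|\le j/\xi^2$. Moreover $p_j\to p$ locally uniformly.

Let $\mathcal A$ be the additive group generated by the functions $\log\frac{z-u}{z-v}$, where $u,v$ are real and lie on the same side of $\Sigma$. Its closure in $C_0(\Sigma)$ contains
$$
\frac{\tau}{z-u}=\lim_{N\to\infty}N\log\frac{z-u+\tau/N}{z-u}\qquad(\tau\in\R),
$$
and so it contains the closed real span of the functions $1/(z-u)$, $u\in\R\setminus\Sigma$. If a finite complex measure on $\Sigma$ annihilates these functions, then its Cauchy transform vanishes on both components of $\cn\setminus\Sigma$. By Cauchy's formula on $\partial\Sigma'$ the measure then annihilates $p_j$. By the Hahn-Banach theorem $p_j$ lies in the closed complex span, and since $p_j(\bar z)=\overline{p_j(z)}$, it lies in the closed real span.

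Choose $r_j\in\mathcal A$ with $|r_j-p_j|\le1/j$ on $\Sigma$, and put $F_j:=\exp(r_j(0)-r_j)$. These are rational functions with $F_j(0)=1$ whose zeros and poles are real and lie outside $\Sigma$. They are uniformly bounded on $\Sigma$ and converge to $\varphi$ locally uniformly on $\Sigma$.

{\it Step 2: positivity.} For small $\delta>0$ let
$$
\Lambda(z):=\frac{1-z/(c-\delta)}{1-z/c}\cdot\frac{1-z/(d+\delta)}{1-z/d}\cdot\frac1{1-\delta^2z^2}.
$$
Each of the first two factors is the moment generating function of a mixture of a point mass at $0$ and a one-sided exponential law. The third belongs to a Laplace law. So $\varphi\Lambda$ is the moment generating function of a continuous, strictly positive density $f$. Put
$$
f_j(x):=\frac1{2\pi}\int_\R(F_j\Lambda)(i\xi)\,e^{-i\xi x}\,d\xi .
$$
This function is real. The only singularities of $\Lambda$ in $\Sigma$ are simple poles at $c$ and $d$, and $\Lambda(z)=O(|z|^{-2})$. Shifting the line of integration gives
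\begin{equation}\label{shift}
e^{dx}f_j(x)=-F_j(d)\operatorname{Res}_{d}\Lambda+\frac{e^{-\kappa x}}{2\pi}\int_\R(F_j\Lambda)(d+\kappa+i\xi)\,e^{-i\xi x}\,d\xi ,
\end{equation}
where $\operatorname{Res}_d\Lambda<0$. The same formula holds for $f$ and $\varphi$. Thus $e^{dx}f(x)$ has a positive limit as $x\to\infty$, and is bounded away from zero on $[0,\infty)$. By dominated convergence $e^{dx}(f_j(x)-f(x))\to0$ uniformly on $[0,\infty)$. So $f_j>0$ on $[0,\infty)$ for large $j$. The pole at $c$ gives the same on $(-\infty,0]$.

Hence $F_j\Lambda\in\cG(c,d)$ for large $j$, and $F_j\Lambda\to\varphi\Lambda$. Finally, $\Lambda\to1$ locally uniformly on $\cS_{(c,d)}$ as $\delta\to0$.
\end{proof}

The following consequence should be compared with the density of the quasi-infinitely divisible laws \cite{LPS}.

\begin{corollary}
The laws of Gamma type are weakly dense in the set of all laws on $\R$.
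\end{corollary}

\begin{proof}
The finitely supported laws on lattices $h\Z$ are dense. The moment generating function of such a law is a Laurent polynomial in $e^{hz}$, so its zeros lie on finitely many vertical lines. An arbitrarily small exponential tilt moves these lines off $i\R$, and Theorem \ref{closure} applies.
\end{proof}

On a half-plane there is no pole to the right of the origin, and we also want to stay in $\cL_\alpha$. The next result covers the laws that we need.

\begin{proposition}\label{approxL}
Let $V$ take values in $h\N_0$ with $P(V=0)>0$, and suppose that $\varphi(z)=\E\, e^{-zV}$ belongs to $\cZ(-2\alpha,\infty)$. Then $\varphi$ is a locally uniform limit on $\cS_{(-\alpha,\infty)}$ of elements of $\cL_\alpha$.
\end{proposition}

\begin{proof}
For $M(q)=\sum_km_kq^k\in\Z[q]$ with $M(0)=M(1)=0$, formula \eqref{Malmsten} gives
\begin{equation}\label{FM}
F_M(z):=\prod_k\biggl(\frac{\Gamma(\alpha k+z)}{\Gamma(\alpha k)}\biggr)^{m_k}=\exp\int_0^\infty(e^{-zx}-1)\,\nu_M(dx),
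\end{equation}
where
$$
\nu_M(dx):=\frac{M(e^{-\alpha x})}{x(1-e^{-x})}\,dx .
$$
This holds for $\Re z>-\alpha$, and for $\Re z>-2\alpha$ if $m_1=0$.

Fix $\alpha<\gamma<\min(2\alpha,\alpha+1)$. The generating function of $V/h$ is analytic and has no zeros in the disc $|w|<e^{2\alpha h}$. Expanding its logarithm, we get $\varphi(z)=\exp\int(e^{-zx}-1)\,\nu(dx)$ with a signed measure $\nu$ on $\{h,2h,\dots\}$ such that $\int e^{\gamma x}|\nu|(dx)<\infty$.

{\it Step 1: approximation of $\nu$.} The measure $\sigma:=\nu_{q^2(1-q)^2}$ has a positive continuous density, and $\int e^{\gamma x}\sigma(dx)<\infty$. Given $j\in\N$, keep the masses of $\nu$ at $h,\dots,jh$ and spread each of them with a continuous density over the surrounding interval of radius $h/(4j)$. The result is $r(e^{-\alpha x})\sigma(dx)$ with a continuous function $r$ on $[0,1]$ which vanishes at $0$ and on $[e^{-\alpha h/2},1]$. Choose a continuous $\tilde r>0$ with $\tilde r(0)=\tilde r(1)=1$ and $\int e^{\gamma x}\tilde r(e^{-\alpha x})\sigma(dx)\le1/j$. By Lemma \ref{integer} there is $r_j\in\Z[q]$ with
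$$
|r_j-r-\tilde r|\le\min(1/j,\min\tilde r)\quad\text{on }[0,1].
$$
Let $\nu_j$ and $F_j$ be given by \eqref{FM} with $M=q^2(1-q)^2r_j$. Then $\nu_j\ge0$ on $(0,h/2]$ and $\sup_j\int e^{\gamma x}|\nu_j|(dx)<\infty$. On $\Re z\ge-\gamma$ the $F_j$ are therefore uniformly bounded, and by construction they converge locally uniformly to $\varphi$.

{\it Step 2: positivity.} Fix an integer $l\ge2/\alpha$. For $N\ge2$ let $\Lambda:=F_M$ with
$$
M(q)=q(1-q)^N+q^N(1-q^l).
$$
The first summand gives a compound Poisson law on $[0,\infty)$. The second gives minus the logarithm of a Beta variable with parameters $\alpha N$ and $\alpha l$. So $\Lambda(z)=\int e^{-zx}u(x)\,dx$ for a continuous probability density $u$ which vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. The only singularity of $\Lambda$ in $\Re z\ge-\gamma$ is a simple pole at $-\alpha$ with positive residue. By Stirling's formula $\Lambda(z)=O(|z|^{\alpha M'(1)})=O(|z|^{-2})$ at infinity in this half-plane.

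The functions $\varphi\Lambda$ and $F_j\Lambda$ are the Laplace transforms of
$$
f(x):=\E\,u(x-V)\qquad\text{and}\qquad f_j:=e^{-\nu_j((0,\infty))}\sum_{k\ge0}\frac{\nu_j^{*k}}{k!}*u .
$$
On $[0,h/2]$ the convolutions only involve the restriction of $\nu_j$ to $(0,h/2]$, so $f_j\ge0$ there. Next, $f\ge P(V=0)\,u>0$ on $(0,\infty)$. Shifting the inversion integral to $\Re z=-\gamma$ as in \eqref{shift}, we see that $e^{\alpha x}f(x)$ has a positive limit at infinity and that $e^{\alpha x}(f_j(x)-f(x))\to0$ uniformly on $[0,\infty)$. So $f_j>0$ on $[h/2,\infty)$ for large $j$.

Thus $F_j\Lambda\in\cL_\alpha$ for large $j$, and $F_j\Lambda\to\varphi\Lambda$. Finally $0\le M(q)\le(l+1)q(1-q)$, and $M\to0$ pointwise on $[0,1]$ as $N\to\infty$. By \eqref{FM} and dominated convergence, $\Lambda\to1$ locally uniformly on $\cS_{(-\alpha,\infty)}$.
\end{proof}

\section{Convergence on a half-plane}

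\subsection{The upper bound}
The argument rests on the observation that a second divided difference of $\log\varphi_n$ has nonnegative real part on a whole half-plane.

\begin{proof}[Proof of Theorem \ref{half} (a)]
Put $a:=\alpha/2$, $K_n:=\log\varphi_n$ and, for $\Re\zeta\ge0$,
$$
f_n(\zeta):=\frac2{t_n}\bigl(K_n(\zeta-a)-K_n(-a)-\zeta K_n'(-a)\bigr),\qquad q_n(\zeta):=\frac{f_n(\zeta)}{\zeta^2}.
$$
The function $q_n$ is analytic on the closed right half-plane. By \eqref{growth} it tends to $0$ at infinity, for each fixed $n$. For real $\eta\ne0$,
$$
\Re q_n(i\eta)=\frac2{t_n\eta^2}\log\frac{\varphi_n(-a)}{|\varphi_n(-a+i\eta)|}\ge0 .
$$
By the maximum principle $\Re q_n\ge0$ on the half-plane. So $\omega_n:=(1-q_n)/(1+q_n)$ satisfies $|\omega_n|\le\min(1,|1-q_n|)$.

Fix $R>0$. Since $K_n(z)=t_nz^2/2+\log\psi_n(z)$, we have $q_n=1+O(1/t_n)$ on the half-disc $|\zeta|\le R$. Hence $|\omega_n|\le t_n^{-1/2}$ there for large $n$. Let $A:=\frac R2\log t_n$. The function $\omega_n(\zeta)e^{A/\zeta}$ is bounded and analytic on $\{\Re\zeta\ge0,\ |\zeta|\ge R\}$, and its modulus on the boundary is at most $1$. By the Phragm\'en-Lindel\"of principle,
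$$
|\omega_n(\zeta)|\le\exp\bigl(-A\Re\zeta/|\zeta|^2\bigr)\qquad(\Re\zeta\ge0,\ |\zeta|\ge R).
$$

Now let $\zeta=a+i\xi$ with $\max(16a,R)\le\xi\le A/8$. We use $q_n=(1-\omega_n)/(1+\omega_n)$, the bound $\xi^2-a^2\ge|\zeta|^2/2$ and $1-e^{-x}\ge\frac12\min(1,x)$ to obtain
\begin{align*}
|1+\omega_n(\zeta)|^2\,\Re f_n(\zeta)&=-(\xi^2-a^2)\bigl(1-|\omega_n(\zeta)|^2\bigr)+4a\xi\Im\omega_n(\zeta)\\
&\le-\tfrac14\min(\xi^2,2Aa)+4a\xi\le0 .
\end{align*}
As $f_n(a)\to a^2$, it follows for these $\xi$ and large $n$ that
$$
\log|\varphi_n(i\xi)|=\frac{t_n}2\bigl(\Re f_n(a+i\xi)-f_n(a)\bigr)\le-\frac{a^2t_n}4 .
$$
Lemma \ref{smooth} applies with $L_n=\frac R{16}\log t_n$. Since $R$ is arbitrary, the result follows.
\end{proof}

\subsection{Zero-free lattice laws}
For the lower bound we need a substitute for the discrete Gaussian law of Remark \ref{discrete} whose moment generating function has no zeros.

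\begin{proposition}\label{lattice}
Let $Q$ be a real polynomial with $Q(0)=0$, let $t_n\to\infty$, and let $(\log t_n)^{-2}\le h_n=o(1/\log t_n)$. For large $n$ there are $b_n\in\R$ and random variables $V_n$, satisfying the assumptions of Proposition \ref{approxL} with $h=h_n$, such that $(b_n-V_n)_n$ converges mod-Gaussian on $\cS_{(-2\alpha,\infty)}$ with parameters $t_n$ and limiting function $e^{Q(z)}/(1+\frac z{2\alpha})$.
\end{proposition}

\begin{proof}
We drop the index $n$. We correct the exponent of a Poisson law by a small periodic term, obtained by Borel's exponential summation method. Positivity is then proved by the saddle point method, as is done for large powers of a fixed function in \cite{DeAngelis}.

{\it Step 1: the exponent.} Put $y:=h(z+4\alpha)$ and $\lambda:=(t+Q''(-4\alpha))/h^2$. Up to a real affine function of $z$, the polynomial $tz^2/2+Q(z)$ equals $\lambda\,G(y)$, where
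$$
G(y)=\frac{y^2}2+\sum_{j=3}^{\deg Q}e_jy^j,\qquad e_j=O(h^{2-j}/t)=o(1).
$$
Define
$$
D(\zeta):=G(y)-(e^{-y}-1+y)\qquad\text{with }y=-\log(1-\zeta).
$$
For $|\zeta|\le1/2$ we have $|y|\le\log2$, and so $|D|\le1$ when $n$ is large. Thus $D(\zeta)=\sum_{j\ge3}d_j\zeta^j$ with real coefficients $|d_j|\le2^j$. For $m\ge1$ let
$$
\Pi_m(u):=1-e^{-u}\sum_{k<m}\frac{u^k}{k!}=\frac1{(m-1)!}\int_0^uv^{m-1}e^{-v}\,dv ,
$$
so that $|\Pi_m(u)|\le|u|^m/m!$ for $\Re u\ge0$. With $a_0:=1/1000$ we set
$$
\widetilde D(\zeta):=\sum_{m\ge1}d_{m+2}\,\zeta^{m+2}\,\Pi_m(a_0/\zeta),\qquad\Re\zeta>0 .
$$
This function is analytic on the whole right half-plane, and
\begin{equation}\label{small}
|\widetilde D(\zeta)|\le4(e^{2a_0}-1)|\zeta|^2\le\eta|\zeta|^2,\qquad\eta:=1/110 .
\end{equation}
If in addition $|\zeta|\le1/4$, then
$$
|D(\zeta)-\widetilde D(\zeta)|\le|e^{-a_0/\zeta}|\sum_{k\ge0}\frac{(2a_0)^k}{k!}\sum_{l\ge3}(2|\zeta|)^l\le|e^{-a_0/\zeta}| .
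$$
For $\zeta=1-e^{-h(z+4\alpha)}$ with $z$ in a compact subset of $\cS_{(-4\alpha,\infty)}$, the right hand side is at most $e^{-1/(Ch)}$. This is $o(1/\lambda)$ by the assumptions on $h$. Put
$$
E(w):=\widetilde D(1-w),\qquad H(w):=w+E(w),\qquad B(w):=e^{\lambda H(w)}=\sum_{k\ge0}p_kw^k
$$
for $|w|<1$. Then $H(e^{-y})=G(y)+1-y+o(1/\lambda)$. So for a suitable $b\in\R$,
\begin{equation}\label{latticemod}
e^{bz}\,\frac{B(e^{-h(z+4\alpha)})}{B(e^{-4\alpha h})}=\exp\Bigl(\frac{tz^2}2+Q(z)+o(1)\Bigr)
\end{equation}
locally uniformly on $\cS_{(-4\alpha,\infty)}$.

{\it Step 2: bounds on $H$.} Let $0\le\rho<1$. By \eqref{small} and Cauchy's estimates on the disc $|w-\rho|<1-\rho$, we have $|E'(\rho)|\le4\eta(1-\rho)$ and $|E''(\rho)|\le8\eta$, and
\begin{equation}\label{third}
|E^{(j)}(w)|\le C(1-\rho)^{2-j}\qquad\text{for }|w-\rho|\le(1-\rho)/2,\quad j\le3 .
\end{equation}
Moreover
$$
|E(w)-E(\rho)-E'(\rho)(w-\rho)|\le9\eta|w-\rho|^2\qquad(|w|<1).
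$$
For $|w-\rho|\ge1-\rho$ this follows term by term from $|1-w|\le2|w-\rho|$. For the other $w$ it follows from the maximum principle, applied to the quotient by $(w-\rho)^2$. Hence $|\Re E(\rho e^{i\theta})-E(\rho)|\le11\eta\rho\theta^2$. Since $1-\cos\theta\ge\theta^2/5$ on $[-\pi,\pi]$, we obtain
\begin{equation}\label{ridge}
\Re H(\rho e^{i\theta})\le H(\rho)-\rho\theta^2/10\qquad(|\theta|\le\pi).
\end{equation}
The function $m(\rho):=\rho H'(\rho)$ satisfies $m(0)=0$ and $1/2\le m'\le2$.

{\it Step 3: positive coefficients.} Let $\rho_1:=e^{-2\alpha h}$, $\rho_2:=e^{-\alpha h}$ and $k_*:=\lambda m(\rho_2)$. We claim that $p_k>0$ for all $k\le k_*$ if $n$ is large. For $1\le k\le k_*$ choose $\rho\in(0,\rho_2]$ with $\lambda m(\rho)=k$, and put $\sigma^2:=\lambda\rho m'(\rho)$. By Cauchy's formula,
$$
\frac{2\pi\sigma\rho^k}{B(\rho)}\,p_k=\int_{-\pi\sigma}^{\pi\sigma}\exp\Bigl(\lambda H(\rho e^{iv/\sigma})-\lambda H(\rho)-\frac{ikv}\sigma\Bigr)\,dv .
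$$
By \eqref{ridge} the integrand is bounded by $e^{-v^2/20}$. With $\tau:=(1-\rho)\sigma$, Taylor's formula and \eqref{third} show that the exponent is $-v^2/2+O(|v|^3/\tau)$ for $|v|\le\tau/2$, with an absolute constant. So the integral is positive once $\tau$ exceeds an absolute constant. If $\rho\le1/2$, then $\tau^2\ge k/16$. If $\rho\ge1/2$, then $\tau^2\ge(1-\rho_2)^2\lambda/4\sim\alpha^2t/4$. This proves the claim for $k\ge k_0$, where $k_0$ is an absolute constant.

For $k<k_0$, the quotient $p_k/p_0$ is a polynomial of degree $k$ in $\lambda$. Its coefficients are bounded because $|H|\le2$, and the leading one is $H'(0)^k/k!\ge2^{-k}/k!$. As $p_0>0$ and $\lambda\to\infty$, the claim follows.

{\it Step 4: the tail.} By \eqref{ridge} we have $|p_k|\le B(\rho_2)\rho_2^{-k}$. The first two derivatives of $\log B(\rho)$ with respect to $\log\rho$ are $\lambda m(\rho)$ and $\lambda\rho m'(\rho)$. Therefore $B(\rho_1)\ge B(\rho_2)\exp(-\alpha hk_*+\alpha^2t/5)$ for large $n$, and
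$$
\sum_{k>k_*}|p_k|\rho_1^k\le\frac{B(\rho_2)\,e^{-\alpha hk_*}}{1-e^{-\alpha h}}\le\frac{e^{-\alpha^2t/5}}{1-e^{-\alpha h}}\,B(\rho_1)<B(\rho_1).
$$
Together with Step 3, this shows that all partial sums of $\sum_kp_k\rho_1^k$ are positive. In other words, all Taylor coefficients of $\widetilde B(w):=B(w)/(1-w/\rho_1)$ are positive. This function is analytic and has no zeros for $|w|<\rho_1$. Hence
$$
\E\, e^{-zV}:=\widetilde B(e^{-h(z+4\alpha)})/\widetilde B(e^{-4\alpha h})
$$
defines a random variable as in Proposition \ref{approxL}. The mod-Gaussian convergence follows from \eqref{latticemod} and $(1-e^{-2\alpha h})/(1-e^{-h(z+2\alpha)})\to1/(1+\frac z{2\alpha})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{half} (b)]
Let $h_n:=\max(11\eps_n/\log t_n,(\log t_n)^{-2})$. By Runge's theorem and symmetrisation, there are real polynomials $Q_j$ with $Q_j(0)=0$ which converge to $\log((1+\frac z{2\alpha})\psi(z))$ locally uniformly on $\cS_{(-\alpha,\infty)}$. We apply Proposition \ref{lattice} to each $Q_j$ and let $j=j(n)\to\infty$ sufficiently slowly. This gives variables $Y_n=b_n-V_n$ which converge mod-Gaussian on $\cS_{(-\alpha,\infty)}$ with limiting function $\psi$. Changing $b_n$ by at most $h_n$ does not affect the convergence, so we may assume that $Y_n\in h_n(\Z+\frac12)$.

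By Proposition \ref{approxL} and the portmanteau theorem we can choose $X_n$ with $\varphi_n\in\cL_\alpha$ such that $P(|X_n|\le h_n/4)\le e^{-t_n}$, and such that $e^{-t_nz^2/2}(\varphi_n(z)-\E\, e^{zY_n})\to0$ locally uniformly. By \eqref{interval},
$$
\Delta_n\ge(1-o(1))\frac{h_n}{4\sqrt{2\pi t_n}} .
$$
Since $4\sqrt{2\pi}<11$, both assertions follow.
\end{proof}

\section{Convergence on a strip of finite width}

In this section $d<\infty$.

\subsection{The upper bound}
Here the bound $\log\psi_n=O(1)$ is propagated along the strip by a two-constants argument.

\begin{proof}[Proof of Theorem \ref{strip} (a)]
Fix $c<c''<c'<0<d'<d''<d$ and put $W':=d'-c'$. Since $|\varphi_n(z)|\le\varphi_n(\Re z)$, there is $M>0$ such that $p_n:=M-t_n^{-1}\log\varphi_n$ has positive real part on $\cS_{(c'',d'')}$ for large $n$. By the Schwarz lemma $|p_n'|\le C\Re p_n$ for $c'\le\Re z\le d'$, and so $|p_n(z)|\le Me^{C|z|}$ there. Hence there is a constant $C_1$ such that
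$$
H_n(z):=\frac{e^{iC_1z}\log\psi_n(z)}{C_1t_n}
$$
satisfies $|H_n|\le1$ on the half-strip $c'\le s\le d'$, $\xi\ge0$. On its base, $|H_n|\le t_n^{-1/2}$ for large $n$. The subharmonic function
$$
\log|H_n(s+i\xi)|+\frac{\log t_n}2\,e^{-\pi\xi/W'}\sin\frac{\pi(s-c')}{W'}
$$
is bounded above and is nonpositive on the boundary of the half-strip. So it is nonpositive throughout. Let $0<\eps<1$ and $L_n:=(1-\eps)\frac{W'}\pi\log\log t_n$. For $0\le\xi\le L_n$ we obtain
$$
|\log\psi_n(i\xi)|\le C_1t_n\exp\bigl(C_1L_n-(\log t_n)^\eps/C\bigr)=o(t_n).
$$
Thus $|\varphi_n(i\xi)|\le e^{-t_n/4}$ for $1\le\xi\le L_n$ and large $n$. Apply Lemma \ref{smooth}, and let $\eps\to0$ and $W'\to d-c$.
\end{proof}

\subsection{The extremal laws}
To attain the constant, the law has to be almost concentrated near its mean on a lattice of span $2\pi/T$, where $T$ is only slightly larger than the $L_n$ above.

\begin{proposition}\label{comb}
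Let $Q$ be a real polynomial with $Q(0)=0$, let $0<\eps<1/4$ and
$$
h:=\frac{2\pi^2}{(1+\eps)(1+3\eps)(d-c)\log\log t}.
$$
For large $t$ there is a random variable $Y_t$ with moment generating function in $\cZ(c,d)$ such that $P(|Y_t|<\eps h)>(1-2\eps)h/\sqrt{2\pi t}$, and such that $e^{-tz^2/2}\,\E\, e^{zY_t}\to e^{Q(z)}$ locally uniformly on $\cS_{(c,d)}$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Constants may depend on $c,d,\eps$ and $Q$. Put
$$
W:=(1+\eps)(d-c),\qquad T:=\frac{2\pi}h=(1+3\eps)\frac W\pi\log\log t,\qquad T_1:=(1+2\eps)\frac W\pi\log\log t .
$$
Let $\kappa:=\eps(d-c)/4$ and let $\Sigma$ be the closure of $\cS_{(c-\kappa,d+\kappa)}$. Define
$$
J(z):=\biggl(\frac{\sinh(hz/2)}{hz/2}\biggr)^2,\qquad g(z):=\frac{z^2}2J(z)=\frac{\cosh hz-1}{h^2},
$$
$$
u(z):=\frac{(\log t)^{1+\eps}\,J(z)}{\cos\bigl(\frac\pi W(z-\frac{c+d}2)\bigr)},\qquad\theta:=\frac{1-\eps}{\sqrt2}.
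$$
The function $g$ has period $iT$. We interpolate between a Gaussian exponent and a lattice exponent by setting
$$
K:=(1-e^{-u})\Bigl(\frac{tz^2}2+Q\Bigr)+e^{-u}\Bigl(\frac{tg}2+\log\theta\Bigr).
$$
This function is analytic on $\Sigma$ and real on the real axis. With $D:=\frac{tz^2}2(1-\frac J2)+Q-\log\theta$ we have
$$
K=\frac{tz^2}2+Q-e^{-u}D=\frac{tg}2+\log\theta+(1-e^{-u})D .
$$

{\it Step 1: estimates for $K$.} For $|x|<\pi/2$ one has $|\arg\cos(x+iy)|\le|x|$. So there is $\delta>0$ such that the denominator of $u$ has argument at most $\pi/2-2\delta$ in absolute value on $\Sigma$. On compact subsets of $\Sigma$ we have $J\to1$, hence $\Re u\ge(\log t)^{1+\eps}/C$ and
\begin{equation}\label{KI}
K(z)=tz^2/2+Q(z)+o(1).
\end{equation}

Fix $\xi_0\ge1$ such that $|\arg(-z^2)|\le\delta/2$ for $z\in\Sigma$ with $|\xi|\ge\xi_0$. Suppose that $\xi_0\le|\xi|\le T_1$. Then $J(z)=J(i\xi)+O(h)$ with $1/C\le J(i\xi)\le1$, and $Q(z)=o(t)$. For large $t$ it follows that $|\arg u|\le\pi/2-\delta$ and $|\arg(-D)|\le\delta$. If $u=x+iy$ with $x>0$, then $\Re(1-e^{-u})\ge xe^{-x}$ and $|\Im(1-e^{-u})|\le|y|e^{-x}$, so $|\arg(1-e^{-u})|\le|\arg u|$. Therefore $\Re((1-e^{-u})D)\le0$, and
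\begin{equation}\label{KII}
\Re K\le\tfrac t2\Re g\qquad(\xi_0\le|\xi|\le T_1).
\end{equation}

For $|\xi|\ge T_1$ we have $|u|\le C(\log t)^{-\eps}e^{-\pi(|\xi|-T_1)/W}|J|$. Here $J$ is bounded, and $|D|\le Ct|z|^2|\xi|^{C}$. Hence $|(1-e^{-u})D|\le C(\log t)^{-\eps}T_1^C\,t|g|$, that is,
\begin{equation}\label{KIII}
K=\log\theta+(1+o(1))\,\tfrac t2\,g\qquad\text{uniformly for }|\xi|\ge T_1 .
\end{equation}

Write $\xi=kT+\tau$ with $k\in\Z$ and $|\tau|\le T/2$. Then $|g(z)|\le C(s^2+\tau^2)$ and
$$
\Re g(z)=\frac{\cosh(hs)\cos(h\tau)-1}{h^2}\le(1+o(1))\frac{s^2}2-\frac{2\tau^2}{\pi^2}.
$$
So \eqref{KII} and \eqref{KIII} give, for large $t$,
\begin{equation}\label{Kbound}
\Re K(z)\le t\Bigl(\frac{s^2}3-\frac{\tau^2}{10}\Bigr)\qquad(z\in\Sigma,\ |\xi|\ge\xi_0).
\end{equation}

{\it Step 2: inversion.} Let $F(z):=\exp(K(z)+\eps^4h^2z^2/2)$ and
$$
f(x):=\frac1{2\pi}\int_\R F(s+i\xi)\,e^{-(s+i\xi)x}\,d\xi .
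$$
This function is real and does not depend on $s\in[c-\kappa,d+\kappa]$. By \eqref{KI} and \eqref{Kbound},
\begin{equation}\label{fbound}
|f(x)|\le Ce^{ts^2/2-sx}
\end{equation}
for all such $s$ and all $x$, and $\int e^{zx}f(x)\,dx=F(z)$ in the interior of $\Sigma$. Let
$$
\Theta(y):=\sum_{k\in\Z}e^{-2\pi^2\eps^4k^2}e^{-2\pi iky}=\sum_{j\in\Z}\frac{e^{-(y-j)^2/(2\eps^4)}}{\eps^2\sqrt{2\pi}}>0 .
$$
We claim that, uniformly for $(c-\kappa)t\le x\le(d+\kappa)t$,
\begin{equation}\label{density}
\sqrt{2\pi t}\,e^{x^2/(2t)}f(x)=e^{Q(x/t)}+(1-\eps)\,e^{-x^2/(2t)}\bigl(\Theta(x/h)-1\bigr)+o(1).
\end{equation}
With $s=x/t$ the left hand side equals
$$
\sqrt{\frac t{2\pi}}\int_\R F(s+i\xi)\,e^{-ts^2/2-i\xi x}\,d\xi .
$$
By \eqref{KI} the range $|\xi|\le\xi_0$ contributes $e^{Q(s)}+o(1)$, and by \eqref{Kbound} the range $\xi_0\le|\xi|\le T/2$ contributes $o(1)$. On the range $|\xi-kT|\le T/2$ with $k\ne0$ we substitute $\xi=kT+v/\sqrt t$. By \eqref{Kbound} the integrand is then bounded by $C\exp(-ts^2/6-v^2/10-k^2/C)$.

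It suffices to prove \eqref{density} along sequences for which $s\sqrt t$ has a limit $\sigma\in[-\infty,\infty]$. If $\sigma$ is infinite, then the sum over $k\neq0$ and the second term in \eqref{density} both tend to zero. If $\sigma$ is finite, then \eqref{KIII} shows that $K(s+i\xi)\to\log\theta+(\sigma+iv)^2/4$ for fixed $k\neq0$ and $v$. So the $k$-th range contributes
$$
e^{-ikTx}\,e^{-2\pi^2\eps^4k^2}\,\frac\theta{\sqrt{2\pi}}\int_\R e^{(\sigma+iv)^2/4-\sigma^2/2-i\sigma v}\,dv+o(1).
$$
The integral equals $2\sqrt\pi\,e^{-\sigma^2/2}$. Summing over $k\ne0$ by dominated convergence proves \eqref{density}.

For large $t$ the right hand side of \eqref{density} is at least $1/C$. Indeed $\Theta>0$, and either $|x|\le t^{3/4}$, in which case $e^{Q(x/t)}=1+o(1)$, or $e^{-x^2/(2t)}=o(1)$.

{\it Step 3: the tails.} Let $\ell$ be the probability density proportional to $\min(e^{-cx},e^{-dx})$. Its moment generating function is $1/((1-z/c)(1-z/d))$. Put $r_+:=|f|\,1_{((d+\kappa)t,\infty)}$ and $f_+:=f\,1_{[dt,dt+1]}$. By \eqref{fbound} with $s=d+\kappa$, both the supremum and the integral of $e^{dx}r_+(x)$ are at most $Ce^{t(d^2-\kappa^2)/2}$. By \eqref{density}, the integral of $e^{dx}f_+(x)$ is at least $e^{td^2/2}/(C\sqrt t)$. The function $\tilde\ell(x):=e^{dx}\ell(x)$ is nondecreasing, and it is constant on $[0,\infty)$. Therefore, for all $x$,
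\begin{align*}
e^{dx}(r_++r_+*\ell)(x)&\le Ce^{t(d^2-\kappa^2)/2}\,\tilde\ell(x-dt-1),\\
e^{dx}(f_+*\ell)(x)&\ge\frac{e^{td^2/2}}{C\sqrt t}\,\tilde\ell(x-dt-1).
\end{align*}
So $r_++r_+*\ell\le t^{-1}f_+*\ell$ for large $t$. The same holds for $r_-:=|f|\,1_{(-\infty,(c-\kappa)t)}$ and $f_-:=f\,1_{[ct-1,ct]}$. Since $f\ge f_++f_--r_+-r_-$, we conclude that
$$
f*\ell\ge0\qquad\text{and}\qquad(1-t^{-1})f+t^{-1}f*\ell\ge0\qquad\text{on }\R .
$$
Let $Y_t$ have the latter function, divided by $F(0)=1+o(1)$, as its density. Then
$$
\E\, e^{zY_t}=\frac{F(z)}{F(0)}\biggl(1-\frac1t+\frac1{t(1-z/c)(1-z/d)}\biggr).
$$
The bracket has positive real part on $\cS_{(c,d)}$, so this function belongs to $\cZ(c,d)$. The convergence follows from \eqref{KI}. Finally, $\int_{-\eps}^\eps\Theta\ge1-\eps^2$ by Chebyshev's inequality, and \eqref{density} gives
$$
\sqrt{2\pi t}\,P(|Y_t|<\eps h)\ge(1-o(1))(1-\eps)(1-\eps^2)h>(1-2\eps)h
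$$
for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strip} (b)]
By Runge's theorem there are real polynomials $Q_j\to\log\psi$ with $Q_j(0)=0$. We apply Proposition \ref{comb} with $Q=Q_j$, $\eps=1/j$ and $t=t_n$, and let $j=j(n)\to\infty$ sufficiently slowly. This gives a sequence with moment generating functions in $\cZ(c,d)$ which converges mod-Gaussian with limiting function $\psi$ and satisfies \eqref{spike}. By Theorem \ref{closure} and the portmanteau theorem, we can replace it by a sequence $(X_n)_n$ with rational $\varphi_n\in\cG(c,d)$ and keep both properties. Now \eqref{interval} and \eqref{spike} yield
$$
\Delta_n\ge(1-o(1))\frac{h_n^*}{2\sqrt{2\pi t_n}}=\frac{(1-o(1))\,\pi^{3/2}}{\sqrt2\,(d-c)\sqrt{t_n}\,\log\log t_n},
$$
which matches part (a).
\end{proof}

\section{Appendix}

Malmst\'en's formula for $\log\Gamma$, see \cite[Chapter XII]{WW}, implies for $b>0$ and $\Re z>-b$ that
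\begin{equation}\label{Malmsten}
\log\frac{\Gamma(b+z)}{\Gamma(b)}=\int_0^\infty\biggl(ze^{-x}+\frac{e^{-bx}(e^{-zx}-1)}{1-e^{-x}}\biggr)\frac{dx}x .
\end{equation}

Let $\varphi\in\cG(-\alpha,\infty)$. For $a\neq0$, the function $1/\Gamma(az+b)$ is entire of order one and its zeros form an arithmetic progression. Hadamard's factorisation and cancellation of common factors give
$$
\varphi(z)=e^{b'z}\prod_j\Bigl((1+z/\rho_j)\,e^{-z/\rho_j}\Bigr)^{\pm1},
$$
where the $-\rho_j\le-\alpha$ are the zeros and poles of $\varphi$, and $\sum_j\rho_j^{-3/2}<\infty$. Since $|\log(1+u)-u|\le C|u|^{3/2}$ for $\Re u\ge-1/2$, we obtain
\begin{equation}\label{growth}
|\log\varphi(z)|\le C_\varphi\,(1+|z|^{3/2})\qquad(\Re z\ge-\alpha/2).
\end{equation}

The next lemma is classical, see \cite{Ferguson}.

\begin{lemma}\label{integer}
A continuous function $r:[0,1]\to\R$ with $r(0),r(1)\in\Z$ is a uniform limit of polynomials with integer coefficients.
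\end{lemma}

\begin{proof}
The polynomial $\sum_{k=0}^N\lfloor\binom Nkr(k/N)\rfloor q^k(1-q)^{N-k}$ differs from the $N$-th Bernstein polynomial of $r$ by at most $\sum_{k=1}^{N-1}q^k(1-q)^{N-k}\le1/N$.
\end{proof}

Finally, we need Esseen's inequality with the sharp constant in its first term. It follows from Beurling's majorant, see \cite{Vaaler}.

\begin{lemma}
Let $X$ and $Z$ be integrable random variables, where $Z$ has a density bounded by $M$. Then for all $L>0$, with an absolute constant $C$,
\begin{equation}\label{Esseen}
\dK(X,Z)\le\frac{\pi M}L+C\int_{-L}^L\frac{|\E\, e^{i\xi X}-\E\, e^{i\xi Z}|}{|\xi|}\,d\xi .
\end{equation}
\end{lemma}

\begin{proof}
Beurling's function $B$ is entire of exponential type $2\pi$ and satisfies $B\ge\operatorname{sgn}$ on $\R$, $\int_\R(B-\operatorname{sgn})=1$ and $B'\in L^1(\R)$. So $H(x):=\frac12(1+B(\frac{Lx}{2\pi}))$ majorises $1_{[0,\infty)}$, and the difference has integral $\pi/L$. Hence
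$$
P(X\le x)-P(Z\le x)\le\frac{\pi M}L+\E H(x-X)-\E H(x-Z).
$$
The difference of the two expectations is the convolution of $H'$ with the difference of the distribution functions. The Fourier transform of $H'$ is supported in $[-L,L]$ and bounded by $\frac12\|B'\|_1$, so this convolution is bounded by the last term in \eqref{Esseen}. The same argument for $-X$ and $-Z$ gives the other inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DHR} M.~Dal Borgo, E.~Hovhannisyan and A.~Rouault, \emph{Mod-Gaussian convergence for random determinants}, Ann. Henri Poincar\'e \textbf{20} (2019), 259--298.

\bibitem{DMN} M.~Dal Borgo, P.-L.~M\'eliot and A.~Nikeghbali, \emph{Local limit theorems and mod-$\phi$ convergence}, ALEA Lat. Am. J. Probab. Math. Stat. \textbf{16} (2019), 817--853.

\bibitem{DeAngelis} V.~De Angelis, \emph{Asymptotic expansions and positivity of coefficients for large powers of analytic functions}, Int. J. Math. Math. Sci. (2003), no.~16, 1003--1025.

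\bibitem{DGTT} T.-C.~Dinh, S.~Ghosh, H.-S.~Tran and M.-H.~Tran, \emph{Quantitative Marcinkiewicz's theorem and central limit theorems: applications to spin systems and point processes}, arXiv:2107.08469.

\bibitem{EK} P.~Eichelsbacher and L.~Knichel, \emph{Fine asymptotics for models with Gamma type moments}, arXiv:1710.06484.

\bibitem{EF} A.~Eremenko and A.~Fryntov, \emph{Stability in the Marcinkiewicz theorem}, arXiv:2106.14078.

\bibitem{FMN} V.~F\'eray, P.-L.~M\'eliot and A.~Nikeghbali, \emph{Mod-$\phi$ convergence: normality zones and precise deviations}, Springer, 2016.

\bibitem{FMN2} V.~F\'eray, P.-L.~M\'eliot and A.~Nikeghbali, \emph{Mod-$\phi$ convergence, II: Estimates on the speed of convergence}, arXiv:1705.10485.

\bibitem{Ferguson} Le Baron O.~Ferguson, \emph{Approximation by polynomials with integral coefficients}, American Mathematical Society, 1980.

\bibitem{HJP} J.~Heiny, S.~Johnston and J.~Prochno, \emph{Thin-shell theory for rotationally invariant random simplices}, Electron. J. Probab. \textbf{27} (2022).

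\bibitem{JKN} J.~Jacod, E.~Kowalski and A.~Nikeghbali, \emph{Mod-Gaussian convergence: new limit theorems in probability and number theory}, Forum Math. \textbf{23} (2011), 835--873.

\bibitem{Janson} S.~Janson, \emph{Moments of Gamma type and the Brownian supremum process area}, Probab. Surv. \textbf{7} (2010), 1--52.

\bibitem{KSW} T.~Kadankova, T.~Simon and M.~Wang, \emph{On some new moments of Gamma type}, arXiv:1908.03428.

\bibitem{KNN} E.~Kowalski, J.~Najnudel and A.~Nikeghbali, \emph{A characterization of limiting functions arising in mod-* convergence}, Electron. Commun. Probab. \textbf{20} (2015), no.~79.

\bibitem{LPS} A.~Lindner, L.~Pan and K.~Sato, \emph{On quasi-infinitely divisible distributions}, Trans. Amer. Math. Soc. \textbf{370} (2018), 8483--8520.

\bibitem{MS} M.~Michelen and J.~Sahasrabudhe, \emph{Central limit theorems and the geometry of polynomials}, arXiv:1908.09020.

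\bibitem{Vaaler} J.~D.~Vaaler, \emph{Some extremal functions in Fourier analysis}, Bull. Amer. Math. Soc. \textbf{12} (1985), 183--216.

\bibitem{WW} E.~T.~Whittaker and G.~N.~Watson, \emph{A course of modern analysis}, 4th ed., Cambridge University Press, 1927.

\bibitem{Zhao} H.~Zhao, \emph{Sharp Berry-Esseen bounds for the log determinant of a Gaussian sample correlation matrix}, arXiv:2608.12242.

\end{thebibliography}

\end{document}
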